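\documentclass[11pt]{article}

\usepackage{amsthm, amsmath, amsfonts, amssymb, mathtools, fullpage}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}

\title{Trust Us, We Disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that usual care does better than `treat none' but worse than `treat all'. Without covariates or doctor identifiers, trial and usual-care data then cannot establish that even one doctor improves on the trial's recommendation. We show that one further number, measured without any outcomes, can establish that a panel of the same doctors does. The number is the inter-rater agreement $\kappa$ of their recommendations. We assume that outcomes are bounded and that opinions on a patient are independent draws from the pool that provides usual care. Unmeasured confounding is unrestricted. Given only $\kappa$, the contrasts in mean outcome and the proportion treated, some (possibly randomized) voting rule is guaranteed to beat `treat all' if and only if $\kappa$ is \emph{below} an explicit threshold. We derive the best guarantee in the limit of large panels and explicit rules that approach it. This guarantee equals the sharp lower bound on the probability of harm, in a setting where the Tian--Pearl lower bound is zero. We also find the exact guarantee for two doctors and show that, apart from a boundary case, the panel size required grows only logarithmically as $\kappa$ approaches the threshold. Sharp versions are given for known trial outcome distributions and, with binary outcomes, for a known joint law of treatment and outcome.
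\end{abstract}

\section{Introduction}

A trial reports which treatment is better on average, while a doctor claims to know which is better for the patient in front of her. \citet{deaton2018} urge patients to take that claim seriously. \citet{shahn2026} ask when data support it. They study the hard case in which usual care beats the control arm of a trial but loses to the treatment arm, and they bound the proportion of encounters with doctors who beat `treat all'. These are upper bounds. They can give a patient a reason to distrust a doctor, but never a reason to trust one. Nor does it help to use the doctor's recommendation as an input to a decision rule \citep{stensrud2024}. Without covariates, the best such rule in this case is to treat everyone.

Imagine that your doctor advises against a treatment that won its trial, and that you know usual care does worse than treating everyone. You would probably ask for a second opinion. Suppose the second doctor concurs. Should two doctors outweigh the trial when one does not? Should ten? Nobody has recorded the outcomes of patients treated by vote, and the doctors may all share the same misconception.

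We show that these questions can be answered if we know how often doctors agree. The direction of the answer may be unexpected: for a given performance of usual care, it is \emph{low} agreement that justifies trusting a panel. If doctors often contradict one another, much of each decision is noise. If their decisions track benefit despite that noise, then what they have in common must track it strongly. Past a certain point this is possible only if their shared judgment singles out patients whom treatment harms.

We locate that point exactly. Under Assumption~\ref{ass:opinions} below, Theorem~\ref{thm:main} gives a necessary and sufficient condition for a panel to be guaranteed to beat the trial, the size of the best guarantee, and rules that approach it. Theorem~\ref{thm:size} says how many doctors are needed. Theorems~\ref{thm:dual} and~\ref{thm:rich} cover richer data. The guarantees hold even if every individual doctor is strictly worse than `treat all'.

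Several earlier ideas are close to ours. \citet{knaeble2024} use concordance between twins to bound the variance of a latent propensity score, and then bound an average treatment effect numerically. We use agreement between doctors to measure the same variance, for a different purpose. \citet{korn1998} use disagreement between clinicians to compare treatments, in patients for whom both the opinions and the outcomes are recorded. We need no such linkage. \citet{tian2000} bound the probability of harm from trial and observational data, and \citet{sarvet2025} show that the observational data raise this lower bound exactly when they permit a better decision rule. We extend that correspondence to agreement data, where the value of the better rule is not identified. Jury theorems with correlated votes \citep{ladha1992} give sufficient conditions for a majority to beat the average voter. Our benchmark is a strategy that already beats the average voter, and the correct vote is never observed. Finally, our criterion is worst-case improvement over a baseline, as in \citet{kallus2021}; see \citet{deoliveira2021} for worst-case aggregation of sources whose correlation is unknown.

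\section{Setting}

We follow the notation of \citet{shahn2026}. Treatment under usual care is $A\in\{0,1\}$, the potential utilities are $Y(0),Y(1)\in[0,1]$, and $\tau\equiv Y(1)-Y(0)$. The mean utilities under `treat all', `treat none' and usual care are $V_T$, $V_C$ and $V_U$. We take them to be identified for a common target population. Write
\[
\Delta\equiv V_T-V_C=E[\tau],\qquad r\equiv V_U-V_C=E[A\tau],\qquad p\equiv P(A=1),\qquad v\equiv p(1-p).
\]
Except in Theorem~\ref{thm:dual}, we suppose that $V_C<V_U<V_T$ and $\Delta<1$. Thus $0<r<\Delta<1$, which forces $0<p<1$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

Let $A_1=A$, and let $A_2,A_3,\dots$ be the recommendations that further doctors would give for the same patient. Recommendations affect the outcome only through the treatment received.

\begin{assumption}[Interchangeable opinions]\label{ass:opinions}
There are patient characteristics $Z$, not necessarily measured, such that given $Z$ the opinions $A_1,A_2,\dots$ are independent, identically distributed, and independent of $(Y(0),Y(1))$.
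\end{assumption}

\noindent The assumption holds if doctors are drawn at random from a common pool and do not confer. It also allows patients to sort into hospitals on unmeasured grounds, provided that later opinions are drawn in the same way as the first. It does not restrict confounding, since $Z$ may contain the potential outcomes themselves. It also allows errors shared by all doctors. It would fail if, say, the second doctor saw only a summary of what the first doctor saw.

Let $e\equiv P(A=1\mid Z)$ be the proportion of doctors who would treat the patient. Cohen's kappa for two opinions \citep{cohen1960} is
\[
\kappa\equiv 1-\frac{P(A_1\neq A_2)}{2v}=\frac{\var(e)}{v}.
\]
It can be estimated in a separate sample with no follow-up. A \emph{model} is a joint law of $(e,Y(0),Y(1))$ on $[0,1]^3$. It determines the joint law of the opinions and potential outcomes, and every such law is allowed by Assumption~\ref{ass:opinions}. Until Section~\ref{sec:rich}, the data are the four numbers $(\Delta,r,p,\kappa)$, and $\mathcal M$ is the set of models that match them. We assume throughout that the data are compatible with some model.

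A \emph{panel rule} of size $k$ withholds treatment with probability $\varphi(A_1,\dots,A_k)\in[0,1]$ and otherwise treats. Its gain over `treat all' is $V^\varphi-V_T=-E[\tau\varphi(A_1,\dots,A_k)]$. The best \emph{guaranteed gain} is
\[
\Gamma_k\equiv\sup_\varphi\ \inf_{\mathcal M}\ (V^\varphi-V_T),\qquad \Gamma_\infty\equiv\sup_k\Gamma_k .
\]
The rule $\varphi=0$ shows that $\Gamma_k\ge0$, and $\Gamma_k$ is nondecreasing in $k$. We want to know when it is positive.

\section{Some preliminary results}

One opinion is never enough. Both $E[\tau A]=r$ and $E[\tau(1-A)]=\Delta-r$ are positive, so $\Gamma_1=0$. For binary $Y$, the lower bound of \citet{tian2000} on the probability of harm $\pi_H\equiv P(\tau<0)$ is
\[
\max\{0,\ V_C-V_T,\ V_C-V_U,\ V_U-V_T\}=0.
\]
Moreover, every model can be realized by doctors who are all equally good. Give each patient an extra independent characteristic $\omega$, uniform on $[0,1]$, and let doctor $d$, drawn uniformly from $[0,1]$, treat when $(\omega+d)\bmod 1<e$. Each doctor's strategy then has value $V_U$. So no amount of anonymous agreement data can show that some doctor beats the trial. This construction satisfies both assumptions of \citet{shahn2026}, and adding those assumptions would therefore not improve any of our bounds.

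\citet{shahn2026} measure the information in doctors' decisions by
\[
G\equiv r-p\Delta=\cov(A,\tau)=\cov(e,\tau).
\]
If treatment harms nobody, then $\tau\in[0,1]$ and $\var(\tau)\le\Delta(1-\Delta)$. The Cauchy--Schwarz inequality then gives $\kappa\ge\kappa^*$, where
\begin{equation}\label{eq:kstar}
\kappa^*\equiv\frac{G^2}{p(1-p)\,\Delta(1-\Delta)} .
\end{equation}
This is the correction for attenuation of \citet{spearman1904}, applied to an unobservable treatment effect. Equality holds when a fraction $\Delta$ of patients have $\tau=1$ and $e=\alpha_0$ while the rest have $\tau=0$ and $e=\beta_0$, where
\[
\alpha_0\equiv\frac r\Delta,\qquad \beta_0\equiv\frac{p-r}{1-\Delta}.
\]
So $\kappa<\kappa^*$ proves that somebody is harmed. It is less obvious that a single rule can exploit this harm in every compatible model. The following identity shows why it can.

\begin{lemma}\label{lem:identity}
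In every model in $\mathcal M$,
\begin{equation}\label{eq:identity}
-E\bigl[\tau(e-\alpha_0)^2\bigr]=v(\kappa^*-\kappa)+E\bigl[(1-\tau)(e-\beta_0)^2\bigr].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The left side is the gain from withholding treatment with probability $(e-\alpha_0)^2$, and the last term is nonnegative. A panel does not observe $e$, but its vote share estimates it.

\section{When to trust the panel?}

We take $G>0$; Remark~\ref{rem:sign} covers the other cases. To state the best guarantee, put $h_1\equiv r(1+\Delta)/(2p)-\Delta$ and $w_h\equiv\Delta(1-\Delta)+2h$. For $0\le h\le(1-\Delta)/2$, define $\alpha_h$, $\beta_h$ and $S(h)$ by
\[
\begin{array}{lccc}
\toprule
 & \alpha_h & \beta_h & S(h)\\
\midrule
h<h_1 & \dfrac{r}{\Delta+h} & \dfrac{p-r}{1-\Delta-2h} & \dfrac{r^2}{\Delta+h}+\dfrac{(p-r)^2}{1-\Delta-2h}-p^2\\[3ex]
h\ge h_1 & p+\dfrac{(1-\Delta)G}{w_h} & p-\dfrac{\Delta G}{w_h} & \dfrac{G^2}{w_h}\\[1.5ex]
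\bottomrule
\end{array}
\]
At $h=0$ these agree with the earlier $\alpha_0$ and $\beta_0$. Appendix A shows that $S$ is continuous and strictly decreasing, that $S(0)=v\kappa^*$, and that $v\kappa\ge S((1-\Delta)/2)$ in every model. We can therefore define
\[
H(\kappa)\equiv
\begin{cases}
S^{-1}(v\kappa), & \kappa<\kappa^*,\\
0, & \kappa\ge\kappa^*.
\end{cases}
\]
On the branch $h\ge h_1$, a positive $H(\kappa)$ equals $\tfrac12\Delta(1-\Delta)(\kappa^*/\kappa-1)$. On the other branch it is the root of a quadratic. Finally, for $0\le\beta<\alpha\le1$ let
\begin{equation}\label{eq:rule}
f_{\alpha,\beta}(x)\equiv\min\left\{1,\ \frac{(\alpha-x)_+^2}{C_{\alpha,\beta}}\right\},
\qquad
C_{\alpha,\beta}\equiv2(\alpha-\beta)^2-(\alpha-2\beta)_+^2>0 .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose $Y\in[0,1]$, $0<r<\Delta<1$, $G>0$, and Assumption~\ref{ass:opinions} holds. Let $\kappa_k\equiv\kappa+(1-\kappa)/k$.
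\begin{enumerate}
\item[(i)] For every $k$,
\[
H(\kappa_k)\le\Gamma_k\le H(\kappa),\qquad\text{and hence}\qquad\Gamma_\infty=H(\kappa).
\]
In particular, some panel rule is guaranteed to beat `treat all' if and only if $\kappa<\kappa^*$.
\item[(ii)] If $h=H(\kappa_k)>0$, a gain of at least $h$ is guaranteed by withholding treatment with probability $f_{\alpha_h,\beta_h}(\bar A)$, where $\bar A$ is the share of the $k$ doctors who recommend treatment.
\item[(iii)] $H(\kappa)$ is the sharp lower bound on $\pi_H$, and it is attained with binary outcomes.
\end{enumerate}
These statements remain true if $V_T$, $V_C$ and $V_U$ are known individually.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

For a binary outcome, part (iii) says that a large panel recovers all the harm that the data can prove to exist. If the data prove that treatment causes a bad outcome in at least $5\%$ of patients, then a large panel improves on `treat all' by essentially five percentage points or more, net of its own mistakes.

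Part (i) gives a positive guarantee once $k>(1-\kappa)/(\kappa^*-\kappa)$. Near the threshold, far fewer doctors suffice. Let $\KL(s\|x)\equiv s\log(s/x)+(1-s)\log\{(1-s)/(1-x)\}$.

\begin{theorem}\label{thm:size}
Suppose the conditions of Theorem~\ref{thm:main} hold and the data are $(\Delta,r,p,\kappa)$.
\begin{enumerate}
\item[(i)] The best guarantee with two doctors is
\[
\Gamma_2=\left\{p(1-p)(\kappa^*-\kappa)-\frac{(V_T-V_U)^2}{V_T-V_C}\right\}_+ .
\]
When it is positive, it is achieved by treating unless both doctors advise against treatment.
\item[(ii)] Suppose also that $r<p$. For $\kappa<\kappa^*$, let $k(\kappa)$ be the smallest $k$ with $\Gamma_k>0$. With $(\Delta,r,p)$ fixed,
\[
\lim_{\kappa\uparrow\kappa^*}\frac{k(\kappa)}{\log\{1/(\kappa^*-\kappa)\}}=\frac1{\KL(c\,\|\,\alpha_0)},
\qquad c\equiv\beta_0+(\sqrt2-1)(\alpha_0-\beta_0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
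See Appendix B.
\end{proof}

Every model has $r\le p$, so part (ii) excludes only the boundary case $r=p$. The rule in part (i) is a mandatory second opinion before departing from the trial. Mandatory second opinions have themselves been tested in trials \citep{althabe2004}. Part (i) says when this version is certain to help without such a test.

\begin{remark}[The sign of $G$]\label{rem:sign}
If $G<0$, apply the theorems to the opinions $1-A_j$. This replaces $(r,p,G)$ by $(\Delta-r,1-p,-G)$ and leaves $\kappa$ and $\kappa^*$ unchanged. The resulting rules act against the panel's advice. If $G=0$, a model with $\tau\ge0$ and constant $e$, followed by Lemma~\ref{lem:raise} in Appendix A, gives $\Gamma_\infty=0$. So the criterion $\kappa<\kappa^*$ is correct for every $G$.
\end{remark}

\begin{remark}[Dependent panels, estimation and inference]\label{rem:robust}
Appendix A shows that, for all $0\le\beta<\alpha\le1$, the rule $f_{\alpha,\beta}(\bar A)$ gains at least
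\begin{equation}\label{eq:certificate}
\frac{(\alpha-\beta)\{2r-(\alpha+\beta)\Delta\}-(p-\beta)^2-\var(\bar A)}{C_{\alpha,\beta}} .
\end{equation}
The proof uses only $E[\bar A]=p$ and $E[\tau\bar A]=r$. The guarantee in Theorem~\ref{thm:main}(ii) thus survives arbitrary dependence and unequal skill among panelists, provided that these two equalities hold and $\var(\bar A)\le v\kappa_k$. In particular, an upper bound on $\kappa$ suffices. Since \eqref{eq:certificate} holds for all $(\alpha,\beta)$ at once, its minimum over a confidence region for $(\Delta,r,p,\var(\bar A))$ is a valid lower confidence limit for the gain, even when $(\alpha,\beta)$ is chosen from the same data.
\end{remark}

\begin{remark}[Limited predictability of effects]\label{rem:M}
Theorem~\ref{thm:main} allows doctors to recognize patients who are certain to benefit. Suppose instead that $|E[\tau\mid e]|\le M$ for a known $M\in(\Delta,1]$. Applying the theorem to $E[\tau\mid e]/M$ raises the threshold to $G^2/\{v\Delta(M-\Delta)\}$. This threshold is again exact, as one sees by multiplying the potential outcomes in the extremal models by $M$.
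\end{remark}

For example, suppose that $V_C=0.40$, $V_T=0.65$, $V_U=0.62$ and $p=0.40$. Usual care loses to the trial by three percentage points. Here $G=0.12$ and
\[
\kappa^*=\frac{0.12^2}{0.24\times0.25\times0.75}=0.32 .
\]
If $\kappa\ge0.32$, these numbers give no guarantee for a panel of any size. Suppose instead that $\kappa=0.20$, so that two doctors agree about $62\%$ of the time. A mandatory second opinion is then guaranteed to beat `treat all' by
\[
0.24\,(0.32-0.20)-\frac{0.03^2}{0.25}\approx0.025 .
\]
Large panels guarantee gains approaching $H(0.20)\approx0.059$, and at least $5.8\%$ of patients are harmed by treatment. Two doctors give a positive guarantee whenever $\kappa<0.305$. Asymptotically, each tenfold reduction in the remaining gap to $0.32$ costs about $5.5$ more doctors.

The criterion can be demanding when the average effect is small. With $\Delta=0.05$, $r=0.04$ and $p=0.40$, we have $\kappa^*\approx0.035$. If we are willing to assume $M=0.15$ in Remark~\ref{rem:M}, the threshold rises to $1/3$.

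\section{What do richer data add?}\label{sec:rich}

Investigators will often know more than four numbers. Let $X$ be measured covariates, included in $Z$ and taking values in a compact metric space. A model is now a law of $(X,e,Y(0),Y(1))$, and panel rules may use $X$. Define
\[
B\equiv E\bigl[\{E[\tau\mid X,e]\}_-\bigr].
\]
This is the gain of an oracle who knows the true model and observes $X$ and $e$.

\begin{theorem}\label{thm:dual}
Suppose $Y\in[0,1]$ and Assumption~\ref{ass:opinions} holds. For every nonempty, convex and weakly closed set $\mathcal M$ of models,
\[
\Gamma_\infty=\min_{\mathcal M}B .
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The theorem applies when we know any combination of the trial laws of $(X,Y(a))$, the usual-care law of $(X,A,Y)$, and the law of $X$ with any number of opinions. Each of these fixes the expectations of continuous functions of $(X,e,Y(0),Y(1))$. Assumption~\ref{ass:opinions} also holds with $Z=(X,e)$, so the data cannot rule out that doctors perceive nothing more. In the worst case, then, counting votes does as well as making ideal use of everything the doctors see.

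We evaluate the minimum in two cases without covariates. In the first, the outcome may be continuous, and the trial supplies the distribution functions $F_a$ of $Y(a)$. For $u\in(0,1)$ put
\[
T(u)\equiv F_1^{-1}(u)-F_0^{-1}(1-u),\qquad \Lambda(u)\equiv\int_0^uT,\qquad T_h(u)\equiv T(u)\,1\{\Lambda(u)>-h\},
\]
where $0\le h\le\bar h\equiv\int_0^1T_-$. With the convention $\min\emptyset=\infty$, let
\[
K(h)\equiv\min\left\{\int_0^1(\eta-p)^2\ :\ \eta:(0,1)\to[0,1],\ \int_0^1\eta=p,\ \int_0^1\eta\,T_h=r\right\}.
\]

In the second case, $Y$ is binary and we know the usual-care law of $(A,Y)$. This identifies
\[
c_1\equiv\cov(A,Y(1))=P(A=1,Y=1)-pV_T,\qquad
c_0\equiv\cov(A,Y(0))=(1-p)V_C-P(A=0,Y=1).
\]
Given $\pi_H=h$ and $P(A=1,\tau<0)=z$, the size $m_s$ and the treated mass $n_s$ of each principal stratum $s$ are
\[
\begin{array}{lcccc}
\toprule
(Y(1),Y(0)) & (0,1) & (1,0) & (1,1) & (0,0)\\
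\midrule
m_s & h & \Delta+h & V_C-h & 1-V_T-h\\
n_s & z & r+z & pV_C+c_0-z & p(1-V_T)-c_1-z\\
\bottomrule
\end{array}
\]
Let $J(h)$ be the minimum of $\sum_s(n_s-pm_s)^2/m_s$ over those $z$ for which $0\le n_s\le m_s$ for all $s$, with $0/0=0$.

\begin{theorem}\label{thm:rich}
Suppose $Y\in[0,1]$, $0<r<\Delta<1$, and Assumption~\ref{ass:opinions} holds.
\begin{enumerate}
\item[(i)] If the data are $(F_0,F_1,r,p,\kappa)$, then
\[
\Gamma_\infty=\min\{h\in[0,\bar h]:K(h)\le v\kappa\}.
\]
Thus $\Gamma_\infty>0$ if and only if $\kappa<K(0)/v$.
\item[(ii)] If $Y$ is binary, $0<V_C<V_T<1$, and the data are $V_T$, $V_C$, $\kappa$ and the law of $(A,Y)$, then the identified set for $\pi_H$ is the interval $\{h:J(h)\le v\kappa\}$. Its lower endpoint is $\Gamma_\infty$, and $\Gamma_\infty>0$ if and only if
\begin{equation}\label{eq:joint}
\kappa<\frac1{p(1-p)}\left\{\frac{G^2}{\Delta}+\frac{c_0^2}{V_C}+\frac{c_1^2}{1-V_T}\right\}.
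\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

At $\kappa=1$ the variance constraint in part (ii) is vacuous, and the interval is that of \citet{tian2000}. The threshold \eqref{eq:joint} is never smaller than $\kappa^*$, because it also accounts for the agreement that doctors must show in order to select on prognosis. With the means and treatment rate of our first example and $P(A=1,Y=1)=0.24$, it rises from $0.32$ to about $0.45$.

\section{Discussion}

Our results rest on several simplifications. The most important is that panelists' opinions must be as informative as the decisions made in usual care. Agreement on short vignettes may differ from agreement at the bedside, and doctors may behave differently when they know they are one vote among several. We considered a single binary decision and ignored the cost and delay of consultation. The guarantees concern the population mean, and not any one patient. We have bounded $\Gamma_k$, but not found it exactly, for $2<k<\infty$. We also used no real data, so how often the criterion is met remains an empirical question. When it fails, a panel may still be better than the trial, but the data at hand cannot show it.

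The results do not say that disagreement is desirable. If each doctor, with probability $1-\lambda$, replaced her opinion by a coin toss with success probability $p$, then $\kappa$ and $\kappa^*$ would both shrink by the factor $\lambda^2$. Disagreement matters because it changes what the performance of usual care implies. The same performance is more impressive when it is achieved through noise. A comparison between usual care and a trial can therefore understate what doctors collectively know, and an agreement study with no follow-up can put a sharp lower bound on the value of that knowledge.

\section*{Appendix}

\subsection*{Appendix A: Proofs of Lemma \ref{lem:identity} and Theorem \ref{thm:main}}

We use the classical method for moment problems of matching a pointwise inequality with an extremal law \citep{karlin1966}. Any law of $(e,\tau)$ on $[0,1]\times[-1,1]$ defines a model through $Y(1)=\tau_+$ and $Y(0)=\tau_-$. Put
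\[
R_{\alpha,\beta}(x,t)\equiv t\{(x-\beta)^2-(x-\alpha)^2\}-(x-\beta)^2 .
\]
The expression in braces equals $(\alpha-\beta)(2x-\alpha-\beta)$. Hence, if $E[\tau]=\Delta$, $E[Q]=p$ and $E[\tau Q]=r$, then
\begin{equation}\label{eq:ER}
E[R_{\alpha,\beta}(Q,\tau)]=(\alpha-\beta)\{2r-(\alpha+\beta)\Delta\}-(p-\beta)^2-\var(Q).
\end{equation}

\paragraph{Proof of Lemma \ref{lem:identity}.}
We have $\alpha_0-\beta_0=G/\{\Delta(1-\Delta)\}$, $r=\Delta\alpha_0$ and $p-\beta_0=\Delta(\alpha_0-\beta_0)$. So \eqref{eq:ER} gives
\begin{equation}\label{eq:ER0}
E[R_{\alpha_0,\beta_0}(e,\tau)]=\Delta(1-\Delta)(\alpha_0-\beta_0)^2-v\kappa=v(\kappa^*-\kappa).
\end{equation}
Since $R_{\alpha,\beta}(x,t)=-t(x-\alpha)^2-(1-t)(x-\beta)^2$, this is \eqref{eq:identity}. \qed

\medskip
The next lemma says that agreement can always be raised without helping a panel.

\begin{lemma}\label{lem:raise}
Consider a model without covariates that has $0<r<\Delta$ and agreement $\kappa'$. For every $\kappa\in[\kappa',1]$ there is a model with agreement $\kappa$, the same law of $(A,Y(0),Y(1))$, and no larger value of $B=E[\{E[\tau\mid e]\}_-]$. The gain of each panel rule in the new model is at most $1-\theta$ times its gain in the old one, where $\theta\in[0,1]$ satisfies $\kappa=(1-\theta)\kappa'+\theta$.
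\end{lemma}
\begin{proof}
With probability $\theta$, independently of everything else, replace $e$ by a Bernoulli$(e)$ draw. Call the result $e'$. Then $E[e'\mid e,Y(0),Y(1)]=e$, so the law of $(A,Y(0),Y(1))$ is unchanged, and $\var(e')=(1-\theta)v\kappa'+\theta v$. Given $e$, the variable $e'$ is independent of $\tau$, so $B$ does not increase, by Jensen's inequality. When the replacement occurs, all opinions coincide. The rule then acts as a one-doctor rule, whose gain is at most zero.
\end{proof}

\paragraph{Step 1: the extremal models.}
For $0\le h\le(1-\Delta)/2$, let $M_h$ be the model with three groups
\[
(\tau,e)=(1,\alpha_h),\qquad(0,\beta_h),\qquad\bigl(-1,(2\beta_h-\alpha_h)_+\bigr)
\]
of masses $\Delta+h$, $1-\Delta-2h$ and $h$. In this model $E[\tau]=\Delta$ and $\var(\tau)=w_h$. Since $r=E[\tau A]\le p$, we have $h_1\le(1-\Delta)/2$.

Suppose $h<h_1$. This inequality rearranges to $\alpha_h>2\beta_h$, so the third group has $e=0$. Also $\beta_h\ge0$ and $\alpha_h\le r/\Delta<1$. Direct substitution gives $E[e]=p$, $E[\tau e]=r$ and $\var(e)=S(h)$.

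Suppose $h\ge h_1$. This inequality rearranges to $pw_h\ge(1+\Delta)G$, that is, to $2\beta_h-\alpha_h\ge0$. Then $e=p+G(\tau-\Delta)/w_h$ in all three groups, and $0\le e\le p+G/\Delta=r/\Delta<1$. Again $E[e]=p$, $E[\tau e]=r$ and $\var(e)=S(h)$. In both cases $0\le\beta_h<\alpha_h<1$.

If $0<h_1<(1-\Delta)/2$, the two descriptions of $M_h$ coincide at $h_1$. If $h_1=(1-\Delta)/2$, then $r=p$, and both formulas for $S$ tend to $p^2(1-\Delta)/(1+\Delta)$ there. So $S$ is continuous. Its derivative is $2\beta_h^2-\alpha_h^2<0$ on the first branch and is negative on the second. The model $M_0$ has two groups, and $S(0)=v\kappa^*$. Finally, every model has
\begin{equation}\label{eq:feasible}
G^2\le\var(e)\var(\tau)\le v\kappa(1-\Delta^2),
\end{equation}
that is, $v\kappa\ge S((1-\Delta)/2)$. Thus $H$ is well defined and continuous.

\paragraph{Step 2: a pointwise inequality.}
Fix $0\le\beta<\alpha\le1$, and write $f=f_{\alpha,\beta}$ and $C=C_{\alpha,\beta}$. Let
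\[
L(x)\equiv(x-\alpha)^2-2(x-\beta)^2=2(\alpha-\beta)^2-\{x-(2\beta-\alpha)\}^2 .
\]
The maximum of $L$ on $[0,1]$ is $C$, attained at $(2\beta-\alpha)_+$. Also $L(x)\le(\alpha-x)_+^2$, because $L(x)<0$ for $x>\alpha$. Therefore
\[
L(x)\le Cf(x)\le(x-\alpha)^2\qquad\text{on }[0,1].
\]
Equivalently, $|Cf(x)+(x-\beta)^2-(x-\alpha)^2|\le(x-\beta)^2$. It follows that
\begin{equation}\label{eq:pointwise}
-Ctf(x)\ge R_{\alpha,\beta}(x,t)\qquad\text{for all }x\in[0,1],\ t\in[-1,1].
\end{equation}
Taking expectations at $(x,t)=(\bar A,\tau)$ and using \eqref{eq:ER} proves \eqref{eq:certificate}.

\paragraph{Step 3: the lower bound.}
Under Assumption~\ref{ass:opinions}, $E[\bar A]=p$, $E[\tau\bar A]=r$ and
\[
\var(\bar A)=\var(e)+E[e(1-e)]/k=v\kappa_k .
\]
Suppose $h=H(\kappa_k)>0$ and take $(\alpha,\beta)=(\alpha_h,\beta_h)$. Since $S(h)=v\kappa_k$, equation \eqref{eq:ER} shows that $E[R_{\alpha,\beta}(\bar A,\tau)]$ in any model in $\mathcal M$ equals $E[R_{\alpha,\beta}(e,\tau)]$ in $M_h$. In the three groups of $M_h$, the function $R_{\alpha,\beta}$ takes the values $0$, $0$ and $C$. The common expectation is therefore $Ch$, and \eqref{eq:pointwise} shows that the rule gains at least $h$. This proves (ii) and $\Gamma_k\ge H(\kappa_k)$.

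\paragraph{Step 4: sharpness.}
No rule gains more than $E[\tau_-]$. If $\kappa<\kappa^*$, then $M_{H(\kappa)}$ belongs to $\mathcal M$ and has $E[\tau_-]=\pi_H=H(\kappa)$. If $\kappa\ge\kappa^*$, Lemma~\ref{lem:raise} applied to $M_0$ gives a model in $\mathcal M$ with $\tau\ge0$. Hence $\Gamma_k\le H(\kappa)$, and letting $k\to\infty$ in Step 3 completes (i). Every model in $\mathcal M$ has $\pi_H\ge E[\tau_-]\ge\Gamma_\infty=H(\kappa)$, and the extremal models have binary outcomes. This proves (iii).

If the three means are known individually, any compatible model has
\[
h\equiv H(\kappa)\le E[\tau_-]\le\min\{V_C,1-V_T\}.
\]
We can then split the group with $\tau=0$ into mass $V_C-h$ with $Y(0)=Y(1)=1$ and mass $1-V_T-h$ with $Y(0)=Y(1)=0$. The extremal model now matches all three means. \qed

\subsection*{Appendix B: Proof of Theorem \ref{thm:size}}

Write $b_j(x)=x^j(1-x)^{k-j}$. A rule's gain is $-\sum_j\varphi_j\binom kjE[\tau b_j(e)]$, where $\varphi_j$ is its average withholding probability over the vote patterns with $j$ votes for treatment. Put $\varepsilon\equiv v(\kappa^*-\kappa)$.

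\paragraph{Part (i).}
Let $m\equiv(\Delta-r)^2/\Delta-\varepsilon$. Because $E[\tau(e-\alpha_0)]=0$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:two}
E[\tau(1-e)^2]=\Delta(1-\alpha_0)^2+E[\tau(e-\alpha_0)^2]=m-E[(1-\tau)(e-\beta_0)^2]\le m .
\end{equation}
So withholding only when both doctors advise it gains at least $-m$.

For the converse we may assume $\kappa\le\kappa^*$, by Theorem~\ref{thm:main}. Give mass $(1-\Delta)/2$ to $(\tau,e)=(-1,\beta_0)$. Give the remaining mass to $\tau=1$, with $e$ having conditional mean $(p+r)/(1+\Delta)$. This matches $\Delta$, $r$ and $p$. By varying the spread of $e$ in the second group, $E[e^2]$ can take any value between
\[
p^2+\frac{G^2}{1-\Delta^2}\qquad\text{and}\qquad\frac{(1-\Delta)\beta_0^2+p+r}{2}.
\]
The required value $p^2+v\kappa$ is at least the first, by \eqref{eq:feasible}. It is at most the second, because $p^2+v\kappa^*=\Delta\alpha_0^2+(1-\Delta)\beta_0^2$, $\Delta\alpha_0^2\le r$ and $(1-\Delta)\beta_0^2\le p-r$. We thus obtain a model in $\mathcal M$ with equality in \eqref{eq:two}. In this model,
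\[
E[\tau(1-e)^2]=m,\qquad
E[\tau e(1-e)]=\Delta-r-m\ge0,\qquad
E[\tau e^2]=E[e^2]-(1-\Delta)\beta_0^2\ge0 .
\]
The two inequalities hold because $m\le(\Delta-r)^2/\Delta\le\Delta-r$ and $0\le\beta_0<p$. So no two-doctor rule gains more than $(-m)_+$.

\paragraph{Part (ii).}
Here $0<\beta_0<c<\alpha_0<1$. Write $I=\KL(c\|\alpha_0)$, $R=R_{\alpha_0,\beta_0}$, and
\[
y=x-\beta_0,\qquad U(x)=(x-\alpha_0)^2,\qquad L(x)=U(x)-2y^2 .
\]
The function $L$ is positive on $[\beta_0,c)$, zero at $c$, and negative on $(c,1]$.

\emph{Enough doctors.} Fix $c<s_1<s_2<\alpha_0$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,c]$ and equal to $0$ on $[s_1,1]$. Define
\[
g\equiv\chi\,\frac{U^2}{U+y^2}.
\]
This is a smooth function with values in $[0,1]$, and $g(\beta_0)>0$. On $[0,1]$ we have $U-g\ge y^2U/(U+y^2)$, with equality on $[0,c]$. Hence $g-L\ge y^2$ on $[0,c]$. On $[c,1]$, the function $g-L$ is continuous and strictly positive. So there is $\gamma>0$ such that
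\begin{equation}\label{eq:slack}
g-L\ge\gamma y^2\ \text{ on }[0,1],\qquad U-g\ge\gamma y^2\ \text{ on }[0,s_2].
\end{equation}

Let $\mathcal B_k\psi=\sum_j\psi(j/k)\binom kjb_j$ be the Bernstein polynomial of $\psi$. If $\psi\in C^2[0,1]$, then $\mathcal B_k\psi$ and its first two derivatives converge uniformly to those of $\psi$ \citep{lorentz1953}. Put $P_k=\mathcal B_k[(\lambda_k+\mu_ky)g]$, with $(\lambda_k,\mu_k)$ chosen so that $P_k$ and $g$ have the same value and derivative at $\beta_0$. The matrix of this linear system converges to
\[
\begin{pmatrix}g(\beta_0)&0\\ g'(\beta_0)&g(\beta_0)\end{pmatrix},
\]
which is invertible. So a solution exists for large $k$, and $(\lambda_k,\mu_k)\to(1,0)$. Thus $P_k''\to g''$ uniformly, and Taylor's theorem gives $|P_k-g|\le\gamma y^2$ on $[0,1]$ for large $k$. By \eqref{eq:slack}, $P_k\ge L$ on $[0,1]$ and $P_k\le U$ on $[0,s_2]$.

For large $k$, the Bernstein coefficients of $P_k$ lie in $[0,2]$, and they vanish when $j/k\ge s_1$. The Chernoff bound for the binomial distribution then gives
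\[
P_k\le\delta_k\equiv2\exp\{-k\KL(s_1\|s_2)\}\qquad\text{on }[s_2,1].
\]
So $L\le P_k\le U+\delta_k$ on $[0,1]$. As in the derivation of \eqref{eq:pointwise}, this implies $-tP_k(x)\ge R(x,t)-\delta_k$ for $|t|\le1$. Half the coefficients of $P_k$ define a panel rule, and by \eqref{eq:ER0} it gains at least $(\varepsilon-\delta_k)/2$. Thus, for large $k$, $\Gamma_k>0$ whenever $\varepsilon>\delta_k$. Letting $s_1\downarrow c$ and $s_2\uparrow\alpha_0$ gives
\[
\limsup_{\kappa\uparrow\kappa^*}\frac{k(\kappa)}{\log(1/\varepsilon)}\le\frac1I .
\]

\emph{Too few doctors.} Fix $I'>I$, and choose $\beta_0<u_1<u_2<c$ with $\KL(u_1\|\alpha_0)<I'$. Put $h=\exp(-kI')$ and $\rho=\exp\{-k\KL(u_1\|u_2)\}$. Consider the four groups
\[
\begin{array}{lcccc}
\toprule
\tau & -1 & 1 & 1 & 0\\
e & u_2 & u_1 & \alpha & \beta\\
\text{mass} & h & \rho h & \Delta+h-\rho h & 1-\Delta-2h\\
\bottomrule
\end{array}
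\]
Then $E[\tau]=\Delta$. Choose $\alpha$ so that $E[\tau e]=r$, and then $\beta$ so that $E[e]=p$. This gives $\alpha=\alpha_0+O(h)$ and $\beta=\beta_0+O(h)$. For large $k$ we therefore have a valid model with $\alpha>u_2$.

We claim that $E[\tau b_j(e)]\ge0$ for all $j$ when $k$ is large. Note that
\[
\log\{b_j(x)/b_j(x')\}=k\{\KL(j/k\,\|\,x')-\KL(j/k\,\|\,x)\}.
\]
This is affine in $j/k$, and it is increasing when $x>x'$. If $j/k\le u_1$, it follows that $b_j(u_2)\le\rho\,b_j(u_1)$, so the second group offsets the first. If $j/k\ge u_1$, it follows that
\[
h\,\frac{b_j(u_2)}{b_j(\alpha)}\le\exp[k\{\KL(u_1\|\alpha)-I'\}].
\]
The right side tends to zero and is eventually below $\Delta$, so the third group offsets the first. This proves the claim. No rule of size $k$ has positive gain in this model.

Let $\kappa'$ be the agreement in this model. We have $R(x,-1)=L(x)$, $R(x,1)=-U(x)$ and $R(x,0)=-y^2$. Since $\rho\to0$, equation \eqref{eq:ER0} gives, for large $k$,
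\[
v(\kappa^*-\kappa')=hL(u_2)-\rho hU(u_1)-O(h^2)\ge\tfrac12L(u_2)\exp(-kI').
\]
By Lemma~\ref{lem:raise}, $\Gamma_k=0$ for every $\kappa\ge\kappa'$, and in particular whenever $\varepsilon\le\tfrac12L(u_2)\exp(-kI')$. Since $\Gamma_k$ is nondecreasing in $k$, we obtain $\liminf k(\kappa)/\log(1/\varepsilon)\ge1/I'$. Letting $I'\downarrow I$ completes the proof. \qed

\subsection*{Appendix C: Proofs of Theorems \ref{thm:dual} and \ref{thm:rich}}

\paragraph{Proof of Theorem \ref{thm:dual}.}
The gain of a panel rule has the form $-E[\tau P(X,e)]$ with $0\le P\le1$, and so it is at most $B$. Hence $\Gamma_\infty\le\inf_{\mathcal M}B$.

Let $\mathcal F$ be the convex set of continuous functions of $(x,e)$ with values in $[0,1]$. Models are laws on a compact metric space, so $\mathcal M$ is weakly compact. The payoff $-E[\tau f(X,e)]$ is affine and continuous in $f$, for the uniform norm, and in the model, for the weak topology. For such a payoff on two convex sets, one of them compact, the theorem of \citet{sion1958} allows the order of optimization to be exchanged:
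\[
\sup_{f\in\mathcal F}\ \min_{\mathcal M}\ -E[\tau f(X,e)]=\min_{\mathcal M}\ \sup_{f\in\mathcal F}\ -E[\tau f(X,e)]=\min_{\mathcal M}B .
\]
The last equality holds because, in each model, the indicator of $\{E[\tau\mid X,e]<0\}$ is an $L^1$ limit of members of $\mathcal F$. For $f\in\mathcal F$, the panel rule $f(X,\bar A)$ has $P(x,\cdot)=\mathcal B_kf(x,\cdot)$. This converges to $f$ uniformly in both arguments, by uniform continuity. So $\Gamma_\infty$ is at least the left side. \qed

\paragraph{Proof of Theorem \ref{thm:rich}(i).}
The function $\Lambda$ is convex, with $\Lambda(0)=0$, $\Lambda(1)=\Delta$ and minimum $-\bar h$. The function $T_h$ is almost everywhere the derivative of the convex function $\max(\Lambda,-h)$. So $T_h$ is a quantile function, with mean $\Delta$ and $\int(T_h)_-=h$. The set $N_h=\{\Lambda\le-h\}$ is an interval on which $T$ integrates to zero.

Take a compatible model with $B=h$. Let $t=E[\tau\mid e]$, and let $\Lambda_t(u)$ be the integral over $(0,u)$ of the quantile function of $t$. Then $\Lambda_t(u)$ is the minimum of $E[\xi t]=E[\xi\tau]$ over functions $\xi$ of $e$ with $0\le\xi\le1$ and $E[\xi]=u$. For each such $\xi$,
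\[
E[\xi\tau]\ge\int_0^uF_1^{-1}-\int_{1-u}^1F_0^{-1}=\Lambda(u).
\]
Also $\min\Lambda_t=-h$. Hence $h\le\bar h$ and $\Lambda_t\ge\max(\Lambda,-h)$, with equality at $u=1$. This is the quantile criterion for $t$ to be smaller in convex order than a variable with quantile function $T_h$. By \citet{strassen1965}, there is then a variable $T'$ with that quantile function and $E[T'\mid t]=t$. We may take $T'$ independent of $e$ given $t$. The variable $E[e\mid T']$ has mean $p$ and variance at most $v\kappa$, and
\[
E\bigl[T'\,E[e\mid T']\bigr]=E[T'e]=E[te]=r .
\]
So $\eta(u)=E[e\mid T'=T_h(u)]$ shows that $K(h)\le v\kappa$.

Conversely, suppose $K(h)\le v\kappa$, and let $\eta$ attain $K(h)$. Averaging $\eta$ over $N_h$ preserves the constraints and does not increase the objective, so we may take $\eta$ constant there. With $\omega$ uniform on $(0,1)$, set
\[
Y(1)=F_1^{-1}(\omega),\qquad Y(0)=F_0^{-1}(1-\omega),\qquad e=\eta(\omega).
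\]
Then $E[\tau\mid e]=E[T_h(\omega)\mid e]$. Hence $E[\tau e]=r$ and $B\le\int(T_h)_-=h$. Lemma~\ref{lem:raise} raises the agreement to $\kappa$ without increasing $B$. The two directions show that $\min_{\mathcal M}B=\min\{h:K(h)\le v\kappa\}$, and Theorem~\ref{thm:dual} applies. \qed

\paragraph{Proof of Theorem \ref{thm:rich}(ii).}
In any compatible model, the stratum sizes and treated masses are those displayed before the theorem. The variance of $e$ is at least its variance between strata, which is $\sum_s(n_s-pm_s)^2/m_s$. So $J(\pi_H)\le v\kappa$. Conversely, if $J(h)\le v\kappa$, take a minimizing $z$, set $e=n_s/m_s$ in each nonempty stratum, and apply Lemma~\ref{lem:raise}. This gives a compatible model with $\pi_H=h$. The identified set is a closed interval because $\pi_H$ is a continuous affine function on the compact convex set $\mathcal M$.

Every model has $B\le E[\tau_-]=\pi_H$. Given a model, recouple $Y(0)$ and $Y(1)$ comonotonically conditional on $e$. This preserves the laws of $(e,Y(0))$ and $(e,Y(1))$, and hence the data and $B$, and it makes $\pi_H=B$. Thus $\min_{\mathcal M}\pi_H=\min_{\mathcal M}B=\Gamma_\infty$.

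Finally, $h=0$ forces $z=0$. This choice satisfies $0\le n_s\le m_s$, because $0<r<\Delta$, $0\le E[AY(0)]\le V_C$ and $0\le E[A\{1-Y(1)\}]\le1-V_T$. It gives
\[
J(0)=\frac{G^2}{\Delta}+\frac{c_0^2}{V_C}+\frac{c_1^2}{1-V_T}.
\]
The lower endpoint is positive exactly when $J(0)>v\kappa$, which is \eqref{eq:joint}. \qed

\end{document}
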